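# Simultaneous Water-Filling on Rayleigh MIMO Multiple Access Channels: User-Independent Rates for Large Arrays and a Sharp Many-User Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze simultaneous water-filling (SWF), in which all users of a MIMO multiple access channel optimize their covariance matrices at once, with no step size. On Rayleigh channels with $n$ receive antennas and $m$ antennas per user, the standard weak-interference conditions guarantee convergence only for $O(n/m)$ users. We remove this restriction for i.i.d. Rayleigh channels, powers within a factor $p$ of their mean, and uniform initialization. If $n\ge (mp)^C$ for an absolute constant $C$, then for any number of users and any signal-to-noise ratio, SWF comes within $\varepsilon$ nats of the sum capacity in $O(1+\log(1/\varepsilon)/\log n)$ rounds, with high probability. For fixed arrays and a growing number of users, we identify a sharp threshold, given by an explicit coefficient $\kappa(m,n)$. With probability tending to one, SWF converges geometrically if $\kappa<1$, and eventually stays bounded away from capacity if $\kappa>1$. For proportionally large arrays, the threshold lies at four receive antennas per transmit antenna of a single user. In the many-user limit, a relaxation factor that depends only on $m$ and $n$ gives geometric convergence on both sides of the threshold.**

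***Index Terms*—Distributed optimization; water-filling; multiple access channel; random matrices; MIMO.**

## I. Introduction

A multi-antenna receiver may serve far more terminals than it has antennas, and each terminal must adapt its signal to the interference of all the others before the channel changes. A distributed optimization method is useful in this setting only if users can update in parallel and the number of updates does not grow with the size of the network.

The basic model is the MIMO multiple access channel (MAC), whose sum capacity is the value of a concave semidefinite program [1], [2]. Sequential water-filling solves this program from any initial point [2], but a single sweep over $K$ users takes $K$ rounds. Simultaneous updates can be stabilized by averaging with weight $1/K$, as in the sum-power algorithm of [3], but the step then shrinks with $K$. Undamped simultaneous water-filling (SWF) converges globally under the weak-interference conditions of Scutari, Palomar and Barbarossa [4], [5]. For a MAC with tall channel matrices, these require the matrix with off-diagonal entries $\|(H_k^\dagger H_k)^{-1}H_k^\dagger H_l\|_{\rm op}^2$ to have spectral radius below one. On Rayleigh channels those entries are of order $m/n$, so only $O(n/m)$ users are covered. The analogous conditions also fail in the parallel MAC [6].

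These difficulties led Mertikopoulos and Moustakas to replace water-filling by Riemannian gradient ascent [7]; matrix exponential learning [8] has the same motivation. The simulations of [7], on random channels with up to 100 users, suggest that a few parallel iterations suffice however many users there are. That paper gives no rate that is uniform in the number of users.

We prove that SWF itself has this property. Our setting is i.i.d. Rayleigh channels, comparable powers and uniform initialization. Theorem 1 shows that a receive array of size polynomial in $m$ and in the power spread makes SWF converge with high probability, at a rate independent of the number of users and of the signal-to-noise ratio (SNR). Theorem 2 shows that some condition on the arrays is necessary, and locates the threshold in the many-user limit. To our knowledge, these are the first convergence results for undamped SWF on Rayleigh MIMO MACs with many more users than receive antennas.

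The mechanism is geometric. Strong interference drives users to the extreme points of their feasible sets; the optimality of beamforming in crowded uplinks goes back to [9]. A user at such a point reacts only weakly to the others. As a result, once there are more than about $n^{3/2}$ users, their total responsiveness stops growing, while the interference they exchange is spread over $n^2$ dimensions.

## II. System Model

Consider $K$ users with $m\ge2$ antennas each and a receiver with $n\ge2$ antennas:

$$\mathbf y=\sum\nolimits_k H_k\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(0,\sigma^2I).\tag{1}$$

The following assumptions hold throughout.

- The entries of the matrices $H_k\in\mathbb C^{n\times m}$ are independent $\mathcal{CN}(0,1/n)$ variables, drawn once and then held fixed.
- The powers $P_k$ are deterministic, with $\sum_kP_k=K$ and $1/p\le P_k\le p$.

Since $\sigma^2>0$ is arbitrary, these normalizations do not restrict the SNR. For a profile $Q=(Q_1,\dots,Q_K)$ of covariance matrices, set

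$$W(Q)=\sigma^2I+\sum\nolimits_kH_kQ_kH_k^\dagger,\qquad \Phi(Q)=\log\det\big(W(Q)/\sigma^2\big).\tag{2}$$

The sum capacity $\Phi^*$ is the value of the problem

$$\text{maximize }\Phi(Q)\quad\text{over}\quad\mathcal X=\prod\nolimits_k\mathcal X_k,\qquad \mathcal X_k=\{Q_k\succeq0:\operatorname{tr}Q_k=P_k\}.\tag{SRP}$$

With $W_{-k}=W-H_kQ_kH_k^\dagger$, the water-filling response of user $k$ is

$$T_k(Q)=\arg\max_{X\in\mathcal X_k}\log\det\big(W_{-k}+H_kXH_k^\dagger\big).\tag{3}$$

It is unique when $H_k\neq0$, and user $k$ can compute it from $H_k$, $Q_k$ and a broadcast of $W$.

> **Algorithm 1** Simultaneous water-filling
>
> **Require:** relaxation factor $\theta\in(0,1]$.
>
> Set $Q_k^0=(P_k/m)I$ for all $k$, and $Q^1=T(Q^0)$.
>
> For $t=1,2,\dots$, set $Q^{t+1}=(1-\theta)Q^t+\theta\,T(Q^t)$.

"SWF" always refers to $\theta=1$. Write $V_{kl}=H_k^\dagger W^{-1}H_l$ and $V_k=V_{kk}$. Concavity of $\Phi$ gives, for any solution $Q^*$,

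$$\Phi^*-\Phi(Q)\le\sum\nolimits_k\operatorname{tr}\big(V_k(Q)(Q_k^*-Q_k)\big).\tag{4}$$

At a fixed point of $T$ every summand is nonpositive, so fixed points solve (SRP).

*Notation.* The Frobenius norm is $\|\cdot\|$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $A^\circ$ is the traceless part of $A$. A *block vector* $x=(x_k)$ is a $K$-tuple of Hermitian $m\times m$ matrices, also viewed as a block-diagonal matrix. It is *traceless* if all its blocks are, and $\|x\|_q$ is the $\ell^q$ norm of $(\|x_k\|)_k$.

Call $x$ *$a$-flat* if $\|x\|_\infty\le1$ and at most $a$ blocks are nonzero. For any $x$, let $x^{(u)}_k=x_k/\|x_k\|$ when $\|x_k\|>u$, and $x_k^{(u)}=0$ otherwise. Let $a(u)$ count the nonzero blocks of $x^{(u)}$. Then

$$x=\int_0^\infty x^{(u)}du,\qquad\int_0^\infty a(u)\,du=\|x\|_1,\qquad\int_0^\infty\!\sqrt{a(u)}\,du\le\sqrt{1+\log K}\,\|x\|_2.\tag{5}$$

The last bound follows by sorting the blocks and using Cauchy–Schwarz with $(\sqrt j-\sqrt{j-1})^2\le1/j$.

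Besides the usual Bernstein, bounded-difference and Davis–Kahan inequalities [10], we use three standard facts. In them, $C$ and $c$ are positive absolute constants.

**(F1)** If $X$ is $n\times d$ with independent $\mathcal{CN}(0,1/n)$ entries and $\tau=\sqrt{(d+t)/n}$, then $\|X^\dagger X-I\|_{\rm op}\le C\max\{\tau,\tau^2\}$ with probability at least $1-2e^{-t}$ [10, Ch. 4].

**(F2)** For a fixed Hermitian $A\ne0$, the Hanson–Wright inequality [10, Ch. 6], applied entrywise, gives

$$\mathbb E\exp\Big(\frac{n\,\|H_k^\dagger AH_k-n^{-1}\operatorname{tr}(A)I\|}{Cm^2\|A\|}\Big)\le2.$$

**(F3)** If $U$ is a Haar unitary of size $M$ and $f$ is $L$-Lipschitz for $\|\cdot\|$, then $\mathbb P(|f(U)-\mathbb Ef(U)|\ge t)\le2e^{-cMt^2/L^2}$ [11].

## III. Water-Filling and the Geometry of the Semidefinite Cone

For a Hermitian $m\times m$ matrix $N$, let $\operatorname{wf}_P(N)=(\nu I-N)_+$, with $\nu$ chosen to make the trace equal to $P$. When $m\le n$, the matrix inversion lemma gives

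$$T_k(Q)=\operatorname{wf}_{P_k}(N_k),\qquad N_k=(H_k^\dagger W_{-k}^{-1}H_k)^{-1}=V_k^{-1}-Q_k.\tag{6}$$

The derivative of $N_k$ in a direction $y$ is

$$DN_k[y]=\sum\nolimits_{l\ne k}V_k^{-1}V_{kl}\,y_l\,V_{lk}V_k^{-1}.\tag{7}$$

The analysis of [4], [5] rests on the fact that $\operatorname{wf}_P(N)$ is the Euclidean projection of $-N$, so that $\operatorname{wf}_P$ is nonexpansive. We need a refinement at the extreme points. Let $g(N)$ be the gap between the two smallest eigenvalues of $N$.

**Lemma 1.** *Let $X=\operatorname{wf}_P(N)$ and $X'=\operatorname{wf}_P(N')$. Then*

$$\tfrac12\big(1+g(N)/P\big)\|X-X'\|^2\le\langle N'-N,X-X'\rangle.\tag{8}$$

*Moreover, for $1/2\le s\le2$,*

$$\|\operatorname{wf}_P(sN)-\operatorname{wf}_P(N)\|\le\frac{6\sqrt m\,P\,|s-1|}{1+g(N)/P}.\tag{9}$$

*Proof:* By scaling, take $P=1$, and write $g=g(N)$. We have $N=\nu I-X+S$ with $S\succeq0$ and $SX=0$, and likewise for $N'$. Hence

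$$\langle N'-N,X-X'\rangle=\|X-X'\|^2+\langle S,X'\rangle+\langle S',X\rangle.$$

This proves nonexpansiveness, and also (8) when $g\le1$. If $g>1$, then $X=vv^\dagger$ and $S\succeq(g-1)(I-vv^\dagger)$. Since $\|X-X'\|^2\le2(1-v^\dagger X'v)$, we obtain (8) again.

If $g\ge2$, the left side of (9) is zero. Otherwise, shift $N$ so that its smallest eigenvalue is $0$, and truncate its eigenvalues at $2$. Neither water-filling solution changes, because both water levels are at most $1$. Nonexpansiveness bounds their difference by $2\sqrt m\,|s-1|$, and $1+g\le3$. ∎

We next show that small gaps are rare. Let $H$ be distributed like $H_k$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H^\dagger H$. Set

$$\gamma=\lambda_1-\lambda_2,\qquad\mu=\mathbb E\lambda_1\in[1,m],\qquad\Lambda_i=n\lambda_i.$$

With $r=\min\{m,n\}$ and $d=|n-m|$, the joint density of $\Lambda_1>\dots>\Lambda_r>0$ is proportional to [1]

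$$\prod\nolimits_i\Lambda_i^de^{-\Lambda_i}\prod\nolimits_{i<j}(\Lambda_i-\Lambda_j)^2.\tag{10}$$

**Lemma 2.** *For $u>0$, we have $\mathbb P(\gamma\le u)\le(nu)^3$. If $n\ge2m$ and $b\ge\sqrt n$, then also $\mathbb P(\gamma\le u,\ \Lambda_2\le d+b)\le(4bu)^3$.*

*Proof:* Given $\Lambda_2,\dots,\Lambda_r$, the variable $n\gamma$ has density proportional to $s^2\psi(s)$, where $(\log\psi)'(s)\ge d/(s+\Lambda_2)-1$. Suppose that $(\log\psi)'\ge-2/L$ on $(0,L]$. Then, for $v\le L$,

$$\int_0^vs^2\psi(s)\,ds=\frac{v^3}{L^3}\int_0^Ls^2\psi(sv/L)\,ds\le\frac{e^2v^3}{L^3}\int_0^Ls^2\psi(s)\,ds.$$

So the conditional probability of $\{n\gamma\le v\}$ is at most $(2v/L)^3$, a bound that is trivial for $v>L$. Take $L=2$ for the first claim and $L=d/b\le b$ for the second. ∎

Finally, we compute the average reaction of a beamforming user to anisotropic interference. For $I+G\succ0$, let $\pi_H(G)$ be the projector onto the top eigenvector of $H^\dagger(I+G)^{-1}H$. Let $\phi_H(G)=H\pi_H(G)H^\dagger$ and $J_H=-D\phi_H(0)$. Define the *feedback coefficient*

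$$\kappa=\kappa(m,n)=\frac n{n^2-1}\left(\frac{\mathbb E\Lambda_1^2}{\mathbb E\Lambda_1}-m-n\right).\tag{11}$$

**Proposition 1.** *We have $\kappa>0$, $\mathbb E\phi_H(0)=(\mu/n)I$, and $\mathbb EJ_H(G)=\kappa(\mu/n)G$ for traceless $G$. If $m\le n$, then $\kappa\le C\sqrt{m/n}$. If $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$, then $\kappa\to2\sqrt\alpha$.*

*Proof:* Let $\Pi_i$ project onto the $i$-th left singular vector of $H$. These vectors form a Haar frame, independent of the singular values. Thus $\phi_H(0)=\lambda_1\Pi_1$ has mean $(\mu/n)I$. First-order perturbation theory gives

$$J_H(G)=\sum_{i=2}^r\frac{\lambda_1\lambda_i}{\lambda_1-\lambda_i}\big(\Pi_iG\Pi_1+\Pi_1G\Pi_i\big).$$

For traceless $G$, we have $\mathbb E\,G\Pi_1=G/n$ and $\mathbb E\,\Pi_1G\Pi_1=G/(n(n+1))$. Completing the frame to a basis and using symmetry, we get $\mathbb E\,\Pi_iG\Pi_1=G/(n^2-1)$ for $i\ne1$.

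The density (10) vanishes at $\Lambda_1=\Lambda_2$. Integrating the $\Lambda_1$-derivative of $\Lambda_1^2$ times this density therefore yields

$$0=\mathbb E\Big[(d+2)\Lambda_1-\Lambda_1^2+2\sum_{i=2}^r\frac{\Lambda_1^2}{\Lambda_1-\Lambda_i}\Big].$$

Since $d+2r=m+n$, this says that

$$2\,\mathbb E\sum_{i=2}^r\frac{\Lambda_1\Lambda_i}{\Lambda_1-\Lambda_i}=\mathbb E\Lambda_1^2-(m+n)\mathbb E\Lambda_1.$$

This proves the formula for $\mathbb EJ_H$ and the positivity of $\kappa$.

For $m\le n$, (F1) gives $\mathbb E(\Lambda_1-n)^2\le Cmn$. Together with $\mathbb E\Lambda_1\ge n$, this bounds $\kappa$. The last claim follows from the classical limit $\lambda_1\to(1+\sqrt\alpha)^2$ [12], which holds in $L^2$ by (F1). ∎

## IV. Convergence Analysis

We can now state our main results, under the assumptions of Section II.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $n\ge(mp)^C$. For each $K\ge1$ and each $\sigma^2>0$, with probability at least $1-n^{-c}$, SWF started from the uniform profile converges to a solution of (SRP), and*

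$$\Phi^*-\Phi(Q^t)\le n^{2-c(t-1)}\qquad\text{for all }t\ge1.\tag{12}$$

**Theorem 2.** *Fix $m,n,p,\sigma^2$, and let $K\to\infty$. Each of the following statements about Algorithm 1 holds with probability tending to one.*

i. *If $\kappa<1$ and $\rho\in(\kappa,1)$ is fixed, then SWF converges to a solution of (SRP), and $\Phi^*-\Phi(Q^t)\le\rho^{t-1}$ for all $t\ge1$.*

ii. *If $\kappa>1$, then SWF satisfies $\Phi^*-\Phi(Q^t)\ge\Delta$ for all $t\ge C'\log K$, where $\Delta,C'>0$ do not depend on $K$.*

iii. *For any value of $\kappa$, the choice $\theta=2/(2+\kappa)$ gives the conclusion of (i) for every fixed $\rho\in(\kappa/(2+\kappa),1)$.*

The proofs distinguish three regimes, according to $K$ and the mean interference-plus-noise level

$$w=\sigma^2+K/n.$$

In each subsection, $\lesssim$ and $\tilde O$ hide a factor $\Xi^{A}$, where $A$ is an absolute constant and $\Xi$ is specified there.

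### A. Very many users

Here $\Xi=mnp\log K$. Set $\omega=\sigma^2+K\mu/n$ and $\kappa_\sigma=\kappa K\mu/(n\omega)\le\kappa$.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $K\ge(mnp)^{C_0}$ and that*

$$\rho:=\max\{1-\theta,\ |1-\theta(1+\kappa_\sigma)|\}+K^{-0.03}\le1-K^{-0.03}.$$

*Then, with probability at least $1-K^{-0.005}$, Algorithm 1 converges to a solution of (SRP), and $\Phi^*-\Phi(Q^t)\le\rho^{t-1}$ for all $t\ge1$.*

*Proof:* Take $C_0$ so large that all hidden factors are at most $K^{0.001}$. Write $\gamma_k,\pi_k,\phi_k,J_k$ for the objects attached to $H_k$, and let $B$ be the profile $B_k=P_k\pi_k(0)$.

By Lemma 2, $\mathbb E\gamma^{-5/2}\lesssim1$. Hölder's inequality then gives $\mathbb E\|J_H\|^2\lesssim1$. By (F1), Lemma 2 and the inequalities of Markov and Chebyshev, the following hold with the required probability:

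- $\|H_k\|\lesssim1$ and $\gamma_k\ge K^{-0.35}$ for all $k$;
- $K^{-1}\sum_k\gamma_k^{-2}\le K^{0.01}$;
- the averages over $k$ of $P_kH_kH_k^\dagger$, $P_k\phi_k(0)$ and $P_kJ_k$ lie within $K^{-0.49}$ of their means.

*Step 1: Expansion.* For a profile $Q$, write $W=\omega(aI+F)$ with $F$ traceless, and set $G=F/a$. Then

$$W_{-k}=a\omega(I+G_k),\qquad G_k=G-H_kQ_kH_k^\dagger/(a\omega).$$

The events above give $\|F(B)\|,\|F(Q^0)\|\lesssim K^{-0.49}$ and

$$|a(Q)-1|\lesssim\|Q-B\|_\infty+K^{-0.49}.\tag{13}$$

They also show that $B$ and $Q^0$ belong to

$$\mathcal D=\{Q\in\mathcal X:\ a\ge1/(2\mu),\ \|F\|\le K^{-0.4}\}.$$

On $\mathcal D$ we have $\|G_k\|\lesssim K^{-0.4}$. For perturbations of this size, the top eigenvalue gap of $H_k^\dagger(I+G_k)^{-1}H_k$ is at least $\gamma_k/2$. The reciprocals of the two largest eigenvalues of $H_k^\dagger W_{-k}^{-1}H_k$ therefore differ by $\gtrsim K^{0.65}$, which exceeds $P_k$. So every user beamforms: $T_k(Q)=P_k\pi_k(G_k)$.

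In the same range, the contour formula for spectral projectors gives $\|D\pi_k\|\lesssim\gamma_k^{-1}$ and $\|D^2\pi_k\|\lesssim\gamma_k^{-2}$. Consequently, for $Q\in\mathcal D$,

$$\|T(Q)-B\|_\infty\lesssim K^{0.35}\big(\|F(Q)\|+K^{-1}\big),\tag{14}$$

$$\|F(T(Q))-F(B)+\kappa_\sigma G(Q)\|\le K^{-3/4}.\tag{15}$$

To obtain (15), expand $\omega^{-1}\sum_kP_k\phi_k(G_k)$ at zero. The quadratic remainder is $\tilde O(K^{-0.79})$. Replacing $G_k$ by $G$ in the linear term costs $\tilde O(K^{-0.99})$. Replacing the average of $P_kJ_k$ by its mean from Proposition 1 costs $\tilde O(K^{-0.89})$. This step does not use the hypothesis on $\rho$.

*Step 2: Contraction.* For a traceless direction $y$, let dots denote derivatives along $y$. Then $\dot F=\omega^{-1}(\sum_kH_ky_kH_k^\dagger)^\circ$ does not depend on $Q$. Define

$$\|y\|_\diamond=\|\dot F\|+K^{-0.4}\|y\|_\infty,\qquad\mathcal B=\{Q\in\mathcal X:\|Q-B\|_\diamond\le K^{-0.45}\}.$$

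On $\mathcal B$ we have $a=1+\tilde O(K^{-0.05})$ and $\|F\|,\|G_k\|\lesssim K^{-0.45}$, so $\mathcal B\subset\mathcal D$. Since $|\dot a|\lesssim\|y\|_\infty$,

$$\dot G_k=a^{-1}\big(\dot F-\dot aG_k-H_ky_kH_k^\dagger/\omega\big)=\dot F+\tilde O(K^{-0.05}\|y\|_\diamond).$$

The derivative bounds and the three events now give

$$K^{-0.4}\|\dot T\|_\infty\lesssim K^{-0.05}\|y\|_\diamond,\qquad D(F\circ T)[y]=-\kappa_\sigma\dot F+\tilde O(K^{-0.04}\|y\|_\diamond).$$

Hence $(1-\theta)\,\mathrm{id}+\theta T$ is $\rho$-Lipschitz on the convex set $\mathcal B$.

By (14) and (15), both $T(B)$ and $Q^1$ lie within $\|\cdot\|_\diamond$-distance $K^{-0.48}$ of $B$. Thus $\mathcal B$ is invariant and contains $Q^1$. The iterates converge to a fixed point $Q^*$ of $T$, and (4) yields

$$\Phi^*-\Phi(Q^t)\lesssim\|Q^t-Q^*\|_\infty\le2K^{-0.05}\rho^{t-1}.\qquad∎$$

*Proof of Theorem 2:* Since $\kappa_\sigma=\kappa+O(1/K)$, parts (i) and (iii) follow from Proposition 2.

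For (ii), we keep the notation above and write $G^t=G(Q^t)$. Constants may depend on $m,n,p,\sigma^2$. We show that the iterates leave $\mathcal D$, and that the received covariance then stays away from the scalar matrices.

*Step 1: Escape.* Let $D^t=G^t-F(B)/(1+\kappa)$. As long as $Q^t\in\mathcal D$, (13)–(15) give

$$D^{t+1}=-\kappa D^t+O\big(K^{-0.04}\|D^t\|+K^{-0.53}\big).\tag{16}$$

Moreover, $D^0=(n/K)\sum_kP_kY_k+O(K^{-0.98})$, where

$$Y_k=\Big(\frac{H_kH_k^\dagger}m-\frac{\phi_k(0)}{\mu(1+\kappa)}\Big)^\circ.$$

The $Y_k$ are i.i.d., have all moments, and are centered by unitary invariance. They are almost surely nonzero, since $Y_k=0$ would prescribe the ratio $\lambda_2/\lambda_1$. The Berry–Esseen theorem, applied to a coordinate with positive variance, gives $\|D^0\|\ge K^{-0.51}$ with probability tending to one.

By (16), $\|D^t\|$ then grows geometrically, and the iterates leave $\mathcal D$ within $O(\log K)$ rounds. At the first exit, (13)–(15) give $a=1+o(1)$ and

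$$\tfrac12K^{-0.4}\le\|G^t\|=O(K^{-0.4}).\tag{17}$$

*Step 2: The mean-field map.* Let $\mathcal C$ be the compact set of traceless $G$ with $I+G\succeq I/(2m)$. On $\mathcal C$, define

$$\Psi(G)=\mathbb E\phi_H(G),\qquad\mathcal M(G)=\frac{n\Psi(G)}{\operatorname{tr}\Psi(G)}-I.$$

Write $Z=(I+G)^{-1}$. Let $v$ be a top unit eigenvector of $H^\dagger ZH$, and let $\gamma(G)$ be its top eigenvalue gap. We need three properties.

(a) *$I/n\preceq\Psi(G)\preceq mI/n$, so $I+\mathcal M(G)\succeq I/m$.* The upper bound follows from $\phi_H\preceq HH^\dagger$. For the lower bound, take $Z$ diagonal. Then $\Psi(G)$ is diagonal, by phase invariance of the rows $h_i^\dagger$ of $H$. Let $v'$ be a top unit eigenvector of $\sum_{j\ne i}Z_{jj}h_jh_j^\dagger$. Comparing the two variational problems gives $|h_i^\dagger v|^2\ge|h_i^\dagger v'|^2$. The right side has mean $1/n$, by independence.

(b) *$\Psi$ is Lipschitz on $\mathcal C$, and $\mathcal M(G)=-\kappa G+o(\|G\|)$.* The density of $Z^{1/2}H$ is at most a constant times that of $\sqrt{2m}\,H$. So Lemma 2 gives $\mathbb P(\gamma(G)\le u)=O(u^3)$, uniformly on $\mathcal C$. By Davis–Kahan,

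$$\|\phi_H(G')-\phi_H(G)\|=O\big(\|H\|^4\|G'-G\|/\gamma(G)\big).$$

The coefficient has uniformly bounded mean. The claim follows from dominated convergence and Proposition 1.

(c) *$\mathcal M(G)=0$ only if $G=0$.* Suppose $\Psi(G)=sI$. Then $ns=\mathbb E\|Hv\|^2\le\mu$. If $v_1$ is the top eigenvector of $H^\dagger H$, it follows that

$$\mathbb E\,v^\dagger H^\dagger ZHv=s\operatorname{tr}Z\le(\mu/n)\operatorname{tr}Z=\mathbb E\,v_1^\dagger H^\dagger ZHv_1.$$

So $v_1$ is almost surely a top eigenvector of $H^\dagger ZH$. This gives $\Pi_2Z\Pi_1=0$ almost surely, which forces $Z$ to be scalar.

By (b), (c) and compactness, there are $\kappa'>1$ and $r_0>0$ such that

$$\|\mathcal M(G)\|\ge\min\{\kappa'\|G\|,2r_0\}\qquad\text{on }\mathcal C.\tag{18}$$

*Step 3: No return.* Take a $K^{-1}$-net of $\mathcal C$, of size polynomial in $K$. By Bernstein's inequality, with probability tending to one, every net point $G'$ has two properties:

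- $K^{-1}\sum_kP_k\phi_k(G')$ lies within $K^{-0.49}$ of $\Psi(G')$;
- at most a fraction $K^{-0.49}$ of the users have $\gamma_k(G')<K^{-1/2}$.

Let $Q$ be any profile with $G(Q)\in\mathcal C$ and $\operatorname{tr}W(Q)\ge K/2$, and let $G'$ be a nearest net point. Then $\|G_k-G'\|=\tilde O(K^{-1})$ for all $k$. Each user outside the exceptional fraction therefore beamforms, with $T_k(Q)=P_k\pi_k(G')+\tilde O(K^{-1/2})$. It follows that

$$W(T(Q))/K=\Psi(G(Q))+O(K^{-0.45}).$$

By (a), $T(Q)$ again satisfies the two conditions imposed on $Q$. From the exit time on, we thus have $G^{t+1}=\mathcal M(G^t)+O(K^{-0.45})$. By (17) and (18), $\|G^t\|$ reaches $r_0$ within $O(\log K)$ further rounds and never falls below it.

*Step 4: The loss.* We have

$$\log\det W=n\log(\operatorname{tr}W/n)+\log\det(I+G).$$

The profile $B$ maximizes $\operatorname{tr}W$ over $\mathcal X$, and $G(B)=o(1)$. By strict concavity, there is $\Delta>0$ such that $\log\det(I+G)\le-2\Delta$ for $G\in\mathcal C$ with $\|G\|\ge r_0$. Hence $\Phi(Q^t)\le\Phi(B)-\Delta$ for large $K$ and all $t\ge C'\log K$. ∎

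### B. Moderate interference and noise

Here $\Xi=mp(1+w)\log n$. At high SNR, $W$ may be arbitrarily ill-conditioned, so we work with the bounded matrix $V=(V_{kl})$ instead.

**Proposition 3.** *There is an absolute constant $\delta\in(0,1/2]$ such that Theorem 1 holds under the additional assumption $w\le n^\delta$.*

*Proof:* Let $M=Km\le mnw$ and $\mathsf H=[H_1\cdots H_K]$. By (F1), with probability $1-O(1/n)$,

$$\|\mathsf H^\dagger\mathsf H-I\|_{\rm op}\lesssim\sqrt{M/n},\qquad H_k^\dagger H_k\succeq I/2\quad\text{for all }k.$$

In particular, $\|W\|_{\rm op}\lesssim1$ and $\|V_k^{-1}\|\lesssim1$ throughout $\mathcal X$.

*Step 1: Concentration at the uniform profile.* Let $R=\mathsf H^\dagger(\sigma^2I+\mathsf H\mathsf H^\dagger)^{-1}\mathsf H$. Then $R=h(\mathsf H^\dagger\mathsf H)$, where $h(s)=s/(\sigma^2+s)$ satisfies $|h(s)-h(1)|\le|s-1|$.

Condition on the spectrum of $\mathsf H^\dagger\mathsf H$, and assume that it obeys the first bound above. Then $R=h(1)I+UDU^\dagger$, where $U$ is Haar distributed, $D$ is fixed, and $\|D\|_{\rm op}\lesssim\sqrt{M/n}$.

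Put $V^0=V(Q^0)$ and $X=Q^0-I$. The resolvent identity gives

$$V^0=(I+RX)^{-1}R,\qquad dV^0=(I-V^0X)\,dR\,(I-XV^0).$$

For every channel, $0\preceq V^0\preceq(Q^0)^{-1}\preceq mpI$. So $V^0$ is a $\tilde O(\sqrt{M/n})$-Lipschitz function of $U$. By (F3), every $L$-Lipschitz function of $V^0$ has Gaussian concentration at scale $\tilde O(L/\sqrt n)$.

The conditional law of $V^0$ is invariant under conjugation by block-diagonal unitaries, because these commute with $X$. Thus $V_k^0$ has a scalar mean $v_kI$, and with probability $1-O(1/n)$,

$$\max\nolimits_k\|V_k^0-v_kI\|\lesssim n^{-1/2}.\tag{19}$$

Let $\hat V$ denote $V$ with its diagonal blocks set to zero. For traceless $x,y$, the same invariance shows that $\operatorname{tr}(x\hat V^0y\hat V^0)$ has mean zero. This form is symmetric in $x$ and $y$. If $x$ is $a$-flat and $y$ is $b$-flat with $b\le a$, it is $\tilde O(\sqrt b)$-Lipschitz in $V^0$.

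There are $\exp(O(m^2a\log n))$ choices of the two supports and of points in $1/4$-nets, for $\|\cdot\|_\infty$, of the traceless flat vectors on them. A union bound therefore bounds the form by $\tilde O(\sqrt{ab/n})$ on all such flat pairs. By (5), with probability $1-O(1/n)$,

$$|\operatorname{tr}(x\hat V^0y\hat V^0)|\lesssim n^{-1/2}\|x\|_2\|y\|_2\qquad\text{for all traceless }x,y.\tag{20}$$

*Step 2: Contraction.* The hidden exponents do not depend on $\delta$. Choose $\delta$ so small, and $C$ so large, that all hidden factors in this proof are at most $n^{1/16}$.

Suppose $\|Q-Q^0\|_\infty\le\eta$, where $n^{-1/2}\le\eta\le2n^{-1/4}$. Then

$$(1-mp\eta)W(Q^0)\preceq W(Q)\preceq(1+mp\eta)W(Q^0),$$

so $\|V-V^0\|_{\rm op}\lesssim\eta$. By (7) and (19),

$$\langle x,DN[y]\rangle=\operatorname{tr}(x'\hat Vy\hat V),\qquad x_k'=V_k^{-1}x_kV_k^{-1}=v_k^{-2}x_k+\tilde O(\eta\|x_k\|).$$

For traceless $x,y$, (20) bounds this expression by $\tilde O(\eta)\|x\|_2\|y\|_2$. Integrating along segments and applying (8), we find that $T$ is $\tilde O(\eta)$-Lipschitz for $\|\cdot\|_2$ on this set of profiles.

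By (6) and (19), each $N_k(Q^0)$ lies within $\tilde O(n^{-1/2})$ of a scalar matrix. Hence $\|Q^1-Q^0\|_\infty\lesssim n^{-1/2}$ and $\|Q^1-Q^0\|_2\lesssim1$. The Lipschitz bound with $\eta=\tilde O(n^{-1/2})$ gives $\|Q^2-Q^1\|_2\lesssim n^{-1/2}$.

It follows that $T$ maps $\{Q\in\mathcal X:\|Q-Q^1\|_2\le n^{-1/4}\}$ into itself, with Lipschitz constant at most $n^{-1/8}$. Since $\|V_k\|\lesssim1$ on this set, (4) gives (12). ∎

### C. Strong interference or noise

Here $\Xi=mp\log n$ and $K\le n^{2C_0}$. We take $n\ge(mp)^C$ with $C$ so large that all hidden factors are at most $n^{\delta/100}$. Define the centered interference operator

$$\mathcal Ax=\sum\nolimits_k\mathcal A_kx_k,\qquad\mathcal A_kx_k=H_kx_kH_k^\dagger-n^{-1}\operatorname{tr}(x_k)I.$$

The next lemma is a block version of the restricted isometry estimates for subexponential columns in [13] and for Khatri–Rao products in [14]. The reduction to flat vectors is in the spirit of [15].

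**Lemma 3.** *With probability $1-O(1/n)$, we have $\max_k\|H_k^\dagger H_k-I\|\lesssim n^{-1/2}$, and all block vectors $x,y$ satisfy*

$$\Big\|\sum\nolimits_kH_kx_kH_k^\dagger\Big\|_{\rm op}\lesssim\|x\|_\infty+\frac{\|x\|_1}n,\qquad\|\mathcal Ax\|\lesssim\|x\|_2+\frac{\|x\|_1}n,\tag{21}$$

$$|\langle\mathcal Ax,\mathcal Ay\rangle-\langle x,y\rangle|\lesssim\frac{\|x\|_2\|y\|_2}{\sqrt n}+\frac{\|x\|_1\|y\|_2+\|x\|_2\|y\|_1}n+\frac{\|x\|_1\|y\|_1}{n^2}.\tag{22}$$

*Proof:* Fact (F1) and a union bound give the first claim. They also give $\|\sum_{k\in S}H_kH_k^\dagger\|_{\rm op}\lesssim1+|S|/n$ for every set $S$ of users. The first part of (21) follows by (5).

Let $R_b$ be the maximum of $\|\mathcal Ay\|$ over $b$-flat vectors. Fix disjoint sets $S,S'$ of sizes $a\ge b$, and fix $y$ supported on $S'$. The matrix $\mathcal Ay$ is independent of $(H_k)_{k\in S}$. So (F2) gives, with an absolute constant $C_1$,

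$$\mathbb P\Big(\sum\nolimits_{k\in S}\|\mathcal A_k^*\mathcal Ay\|>C_1m^2\,t\,a\,\|\mathcal Ay\|/n\Big)\le(2e^{-t})^a.$$

Take $t$ to be a large multiple of $m^2\log n$. Apply a union bound over $S$, $S'$ and a $1/2$-net of the $\|\cdot\|_\infty$-unit ball on $S'$, which has at most $5^{m^2b}$ points. The sum above is a seminorm in $y$, so its maximum on the ball is at most twice its maximum on the net. Hence, for all disjointly supported $a$-flat $x$ and $b$-flat $y$,

$$|\langle\mathcal Ax,\mathcal Ay\rangle|\lesssim\max\{a,b\}\,R_{\min\{a,b\}}/n.$$

For arbitrary supports, the same bound holds for $\Gamma(x,y)=\sum_{k\ne l}\langle\mathcal A_kx_k,\mathcal A_ly_l\rangle$. Indeed, $\Gamma(x,y)$ is four times the average of $\langle\mathcal Ax_S,\mathcal Ay_{S^c}\rangle$ over all subsets $S$, where subscripts denote restriction. The diagonal terms satisfy

$$\langle\mathcal A_kx_k,\mathcal A_ky_k\rangle=\langle x_k,y_k\rangle+\tilde O(n^{-1/2})\|x_k\|\|y_k\|.$$

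Thus $R_b^2\lesssim b+bR_b/n$, which gives $R_b\lesssim\sqrt b+b/n$. On flat pairs we obtain

$$|\Gamma(x,y)|\lesssim(a\sqrt b+b\sqrt a)/n+ab/n^2.$$

Applying (5) in both arguments proves (22). Taking $y=x$ proves the rest of (21). ∎

**Proposition 4.** *Theorem 1 holds under the additional assumptions $w\ge n^\delta$ and $K\le n^{2C_0}$.*

*Proof:* Set

$$\eta=n^{-\delta/4},\qquad K_0=\min\{K,n^{3/2}\},\qquad u=w^{1/2}n^{-1/4},\qquad\chi_k=(1+w\gamma_k)^{-1}.$$

Note that $w^{-1/2}\le\eta^2$, $n^{-1/4}\le\eta^2$ and $K\le nw$. Our reference profile is the response to white interference,

$$\bar Q_k=\operatorname{wf}_{P_k}(\bar N_k),\qquad\bar N_k=w(H_k^\dagger H_k)^{-1}.$$

We will show that $T$ is a contraction of the convex set

$$\mathcal B=\{Q\in\mathcal X:\|Q-\bar Q\|_*\le\eta\sqrt K\},\qquad\|y\|_*=\|y\|_2+\|y\|_1/\sqrt{K_0}.$$

By (21), $\|\mathcal Ay\|\lesssim\|y\|_*$ for every block vector $y$.

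*Step 1: Three further events.* Each of the following holds with probability $1-O(1/n)$. First,

$$\sum\nolimits_k\chi_k\lesssim K_0,\qquad\#\{k:w\gamma_k\le u\}\lesssim K_0.\tag{23}$$

To see this, apply Lemma 2 with $b=\tilde O(\sqrt n)$, chosen so that $\mathbb P(\Lambda_2>d+b)\le1/K$. Both $\mathbb E\chi_k$ and $\mathbb P(w\gamma_k\le u)$ are then $\lesssim\sqrt n/w+1/K$; for the latter, use $\min\{1,s^3\}\le s^2$. Since $K\sqrt n/w\le n^{3/2}$, Bernstein's inequality gives (23).

Second, for $Q\in\{Q^0,\bar Q\}$,

$$\|W-wI\|_{\rm op}\lesssim\eta^2w,\qquad\|W^\circ\|\lesssim\sqrt K.\tag{24}$$

Indeed, condition on the matrices $H_k^\dagger H_k$, and assume that they obey the bound of Lemma 3. Then $\operatorname{tr}W/n=w(1+\tilde O(n^{-1/2}))$. The matrices $(H_kQ_kH_k^\dagger)^\circ$ are independent and unitarily invariant, with Frobenius norm at most $2p$. So they are centered, and their squares have mean at most $4p^2I/n$. The matrix Bernstein inequality gives $\|W^\circ\|_{\rm op}\lesssim1+\sqrt{K/n}\lesssim\sqrt w$. Also $\mathbb E\|W^\circ\|\le2p\sqrt K$, and bounded differences give the Frobenius bound.

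Third, for these two profiles $W_{-k}$ is independent of $H_k$. By (F2),

$$\|H_k^\dagger(W_{-k}^{-1})^\circ H_k\|\lesssim\|(W_{-k}^{-1})^\circ\|/n\qquad\text{for all }k.\tag{25}$$

The rest of the proof is deterministic.

*Step 2: The received covariance.* For $Q\in\mathcal B$, write $W=w(I+E)$ and $Z=(I+E)^{-1}$, so that $wE=\mathcal AQ$. We have $\|Q-\bar Q\|_1\le\eta K$. From (21) and (24),

$$\|E\|_{\rm op}\lesssim\eta,\qquad\|E\|\lesssim\frac{\sqrt K+K/n}w,\qquad\|Z^\circ\|\lesssim\|E^\circ\|\lesssim\frac{\sqrt K}w.\tag{26}$$

The bound on $Z^\circ$ holds because inversion is Lipschitz near $I$ and preserves scalar matrices.

*Step 3: Total responsiveness.* We claim that, for every $Q\in\mathcal B$,

$$\sum\nolimits_k\frac1{1+g(N_k(Q))}\lesssim K_0.\tag{27}$$

Let $S=\{k:w\|H_k^\dagger Z^\circ H_k\|>u/8\}$. Let $x$ consist of the normalized blocks $H_k^\dagger Z^\circ H_k$ for $k\in S$, and of zero blocks elsewhere. By (21) and (26),

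$$u|S|/8\le w\langle\mathcal Ax,Z^\circ\rangle\lesssim\sqrt K\big(\sqrt{|S|}+|S|/n\big).$$

Since $\sqrt K/n\le un^{-1/4}$, the last term can be absorbed on the left. So $|S|\lesssim K/u^2\le n^{3/2}$, and therefore $|S|\lesssim K_0$.

Now let $k\notin S$ and $w\gamma_k>u$. We have $H_k^\dagger ZH_k=zH_k^\dagger H_k+H_k^\dagger Z^\circ H_k$, with $z=\operatorname{tr}Z/n\ge3/4$. This matrix is close to $I$, and its top eigenvalue gap is at least $\gamma_k/2$. Since $N_k=w(H_k^\dagger ZH_k)^{-1}-Q_k$, it follows that $P_k+g(N_k)\ge w\gamma_k/4$.

Such a user contributes $\lesssim\chi_k$ to (27), and every other user contributes at most $1$. The claim follows from (23).

*Step 4: Coupling between users.* We claim that, for $Q\in\mathcal B$ and traceless $x,y$,

$$|\langle x,DN[y]\rangle|\lesssim\eta\|x\|_*\|y\|_*.\tag{28}$$

Put $x_k'=(H_k^\dagger ZH_k)^{-1}x_k(H_k^\dagger ZH_k)^{-1}$ and $\tau=n^{-1}\sum_k\operatorname{tr}x_k'$. Then $\|x_k'-x_k\|\lesssim\eta\|x_k\|$, so $|\tau|\lesssim\eta\sqrt{K_0}\,\|x\|_*/n$. Formula (7) reads

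$$\langle x,DN[y]\rangle=\langle\mathcal Ax',Z(\mathcal Ay)Z\rangle-\langle x,y\rangle+\tau\operatorname{tr}(Z^2\mathcal Ay).$$

Replacing $x'$ by $x$ and $Z$ by $I$ in the first term costs $\tilde O(\eta)\|x\|_*\|y\|_*$. By (22), the first two terms then sum to $\tilde O(n^{-1/4})\|x\|_*\|y\|_*$.

For the last term, note that $\operatorname{tr}\mathcal Ay=\sum_k\langle y_k,H_k^\dagger H_k-I\rangle$. Together with (26), this gives

$$|\operatorname{tr}(Z^2\mathcal Ay)|\le|\operatorname{tr}\mathcal Ay|+\|Z^2-I\|\,\|\mathcal Ay\|\lesssim\Big(\sqrt{\frac{K_0}n}+\frac{\sqrt K+K/n}w\Big)\|y\|_*.$$

The bracket multiplied by $\sqrt{K_0}/n$ is at most $3$. This proves (28).

*Step 5: Contraction.* Let $Q,Q'\in\mathcal B$ and $x=T(Q)-T(Q')$. We apply in turn Cauchy–Schwarz with (27), then (8), then (28) along the segment from $Q$ to $Q'$:

$$\|x\|_*^2\lesssim\sum\nolimits_k\big(1+g(N_k(Q))\big)\|x_k\|^2\lesssim\langle N(Q')-N(Q),x\rangle\lesssim\eta\|x\|_*\|Q-Q'\|_*.$$

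So $T$ is $n^{-\delta/8}$-Lipschitz on $\mathcal B$.

*Step 6: Entry and invariance.* Let $Q\in\{Q^0,\bar Q\}$. The bounds (24) also hold for $W_{-k}$. Hence

$$W_{-k}^{-1}=(s_kw)^{-1}I+(W_{-k}^{-1})^\circ,\qquad s_k=1+\tilde O(\eta^2),\qquad\|(W_{-k}^{-1})^\circ\|\lesssim\sqrt K/w^2.$$

By (25), $N_k=s_k\bar N_k+\tilde O(\sqrt K/n)$. Since $g(\bar N_k)\ge w\gamma_k/2$, the two parts of Lemma 1 give

$$\|T_k(Q)-\bar Q_k\|\lesssim\chi_k\big(\eta^2+\sqrt K/n\big).$$

Summing with (23) and $\chi_k\le1$, we obtain

$$\|T(Q)-\bar Q\|_*\lesssim\sqrt{K_0}\big(\eta^2+\sqrt K/n\big)\le2\eta^2\sqrt K.$$

Thus $Q^1$ and $T(\bar Q)$ lie within half the radius of $\mathcal B$ from its center. By Step 5, $\mathcal B$ is invariant and the iterates converge to a fixed point $Q^*$. Finally, $\|V_k\|\lesssim1/w$ on $\mathcal B$, so (4) gives

$$\Phi^*-\Phi(Q^t)\lesssim\|Q^t-Q^*\|_1/w\le2n\cdot n^{-\delta(t-1)/8}.\qquad∎$$

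*Proof of Theorem 1:* If $K\le n^{2C_0}$, apply Proposition 3 or Proposition 4. Otherwise $K\ge(mnp)^{C_0}$, and Proposition 2 applies with $\theta=1$. By Proposition 1, its rate satisfies $\rho\le\kappa+K^{-0.03}\le n^{-c}$ for a suitable absolute $c>0$. ∎

## V. Explicit Thresholds

The coefficient (11) has a closed form when $\min\{m,n\}=2$. Let $q=\max\{m,n\}$ and write $\Lambda_{1,2}=R(1\pm\xi)/2$. By (10), $R$ has a Gamma distribution with shape $2q$. It is independent of $\xi$, whose density on $(0,1)$ is proportional to $\xi^2(1-\xi^2)^{q-2}$. Hence

$$\mathbb E\xi^2=\frac3{2q+1},\qquad\mathbb E\xi=\beta_q:=2\binom{2q}q4^{-q}.$$

Substituting in (11) gives

$$\kappa(2,n)=\frac n{n+1}\,\frac{\beta_n}{1+\beta_n},\qquad\kappa(m,2)=\frac{2(m-1)}3\,\frac{\beta_m}{1+\beta_m}.\tag{29}$$

Two-antenna users are therefore on the convergent side of Theorem 2 for every $n\ge2$. For a two-antenna receiver, $\kappa$ increases with $m$:

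| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\kappa(m,2)$ | 0.286 | 0.513 | 0.707 | 0.880 | 1.036 | 1.181 |

So with two receive antennas and sufficiently many users, SWF reaches capacity with high probability when $m\le5$, and fails to converge to it when $m\ge6$.

For proportionally large arrays, Proposition 1 places the threshold at $n/m=4$. In particular, the hypothesis of Theorem 1 cannot be weakened to $n\ge(4-\varepsilon)m$, even for equal powers and large $m$.

*Remark.* The solution found in Proposition 2 has rank-one blocks. In the Riemannian schemes of [7], the rotation rate between an active and an empty eigendirection is zero, so every rank-one profile is stationary. Those schemes therefore cannot be contractions on any neighborhood of this solution in $\mathcal X$. Water-filling continues to steer the beams on the boundary of the cone, and $\kappa$ measures how strongly the users overshoot together.

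## VI. Conclusions and Future Directions

We have shown that weak interference is not needed for simultaneous water-filling on i.i.d. Rayleigh channels with comparable powers and uniform initialization. With a sufficiently large receive array, the number of rounds is bounded, with high probability, independently of the number of users and of the SNR. In the many-user limit, convergence is decided by the first two moments of the largest Wishart eigenvalue, apart from the critical case $\kappa=1$.

Several questions remain open. We have not optimized the constants in Theorem 1, and we do not know whether, for fixed $p$, an array size linear in $m$ suffices for every $K$. We also do not prove convergence from arbitrary initial profiles. Finally, our proofs use the unitary invariance of the channel law, so correlated antennas will require new estimates.
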